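\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Perturbed Embeddings and Weight Decay:\\ the Exact Threshold for Dimension-Free Private Nonconvex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vertical federated learning (FL) with perturbed local embeddings aims to obtain smoothness and privacy from injected noise. Once the local models are protected as well, known guarantees for general nonconvex losses grow with the number $d$ of parameters or with the trace of the Hessian. This paper determines when that growth can be avoided. Suppose that per-record gradients have norm at most $G$, the objective has range $\Delta$, and its Hessian has Schatten $p$-norm at most $H$, where $2\le p<\infty$. We prove that in high dimension, releasing an $\alpha$-stationary point under $\mu$-Gaussian differential privacy takes
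\[
\Theta\big(d^{1/2-1/p}\,\Delta GH/(\mu\alpha^3)\big)
\]
records. Privacy is therefore dimension-free exactly up to the Frobenius (Hilbert--Schmidt) norm. The optimal method is noisy gradient descent on a perturbed model, with weight decay balanced against the noise. With any other decay the method is not dimension-free. We also show that Gaussian random neurons bound the Frobenius norm of the Hessian regardless of width, depth, weights and activations. This yields an asynchronous vertical FL method that is private against the server and converges at the rate $\mathcal O(1/\sqrt N)$ on $N$ records, whatever the size of the local networks.
\end{abstract}

\section{Introduction}

In vertical federated learning, several clients hold different features of the same individuals. Each client maps its features to a short embedding, and a server combines the embeddings into a prediction. Chen, Jin, Sun and Yin \cite{vafl} introduced VAFL, an asynchronous method for this setting in which every layer of a local network contains a \emph{random neuron}, that is, additive noise. The noise is meant to make the objective smooth and the uploads differentially private.

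The appeal of this design is that the price of privacy should be set by the short embedding and not by the large network behind it. The analysis in \cite{vafl} stops short of that conclusion in two places. Its smoothness constants grow with the layer widths and with products of weight norms. Its privacy proof bounds the sensitivity of an embedding for fixed weights, although the weights depend on the record and carry it into all later uploads. The usual remedy is to add Gaussian noise to the updates \cite{abadi}. The standard analysis then charges this noise once for each of the $d$ parameters.

Can a perturbed network of arbitrary size be trained privately at no cost in $d$? More generally, which nonconvex objectives can? We answer the first question affirmatively, and we answer the second on the whole scale of Schatten norms of the Hessian.

\subsection{Prior art}

Three lines of work are relevant.

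\medskip\noindent{\bf Private nonconvex optimization.}
For smooth losses and privacy level $\varepsilon$, noisy gradient descent reaches gradient norm $\tilde{\mathcal O}((\sqrt d/N\varepsilon)^{1/2})$ \cite{wang17}. Variance reduction improves the exponent to $2/3$, and $\sqrt d/(N\varepsilon)$ is a lower bound \cite{arora}; see also \cite{lowy}. The dimension can be removed for generalized linear models \cite{song,arora}, and for convex losses with rapidly decaying gradient components \cite{li} or Hessians of bounded trace \cite{ma}. The closest result to ours is DPZero \cite{dpzero}. For nonconvex losses with $-A\preceq\nabla^2F\preceq A$, it replaces $d$ by $\operatorname{tr}A/\|A\|_\op$, up to logarithms. We know of no dimension-free guarantee for general nonconvex losses whose Hessians have unbounded trace norm. Guarantees specific to neural networks use kernel approximations \cite{shen} or depend on the number of neurons \cite{bms}.

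\medskip\noindent{\bf Private vertical learning.}
The asynchronous method DPZV \cite{dpzv} adds scalar noise to the server's replies. Its rate after $T$ iterations is of order $\sqrt{d_*/T}$, where $d_*$ is the size of the largest local model. Minimax rates for private vertical linear regression are studied in \cite{auddy}.

\medskip\noindent{\bf Gaussian perturbation.}
Randomized smoothing is classical \cite{duchi} and has been combined with private gradient descent \cite{dplis}. Weight decay that preserves a Gaussian law is standard in sampling on function spaces \cite{cotter}, and Hilbert--Schmidt derivatives govern nonlinear changes of Gaussian measure \cite{ramer}. Our proofs borrow the Maurey--Pisier rotation \cite{pisier}, Talagrand's transport inequality \cite{talagrand}, entropy bounds for noisy iterations \cite{pensia}, virtual iterates \cite{mania}, the equivalence of weight noise and neuron noise \cite{kingma}, and lower bounds through group privacy \cite{bun}. What is new is the use of entropy to bound the effect of the noise on the loss, and the family of hard objectives that matches this bound.

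\subsection{This work}

The paper has three components.

1. A \emph{dimension-free convergence bound} for noisy gradient descent with balanced weight decay (Theorems \ref{thm:master} and \ref{thm:rate}). It depends on the Frobenius norm of the Hessian and allows bounded delays. The balance is necessary for this method (Proposition \ref{prop:balance}).

2. \emph{Smoothness and privacy of perturbed embeddings} (Theorems \ref{thm:smooth} and \ref{thm:privacy}). Random neurons supply the Frobenius bound, although they do not bound the trace. The privacy guarantee covers all uploads and all local models.

3. A \emph{matching lower bound} (Theorem \ref{thm:minimax}). In high dimension the method is minimax optimal up to an absolute constant for every finite $p\ge2$. No private algorithm is dimension-free for any $p>2$.

\section{Vertical federated learning}

This section states the problem and the algorithm.

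\subsection{Problem statement}

There are $M$ clients and a server, which we call party $0$. A record is $(x_1,\dots,x_M,y)$, with $x_m$ held by client $m$ and the label $y$ by the server. Client $m$ has an embedding $h_m(\theta_m;x_m)$ with values in the unit ball of a Euclidean space. The embedding may use internal randomness. The client uploads $v_m=h_m(\theta_m;x_m)+cZ_m$, where $Z_m$ is standard Gaussian. As in \cite{vafl}, the objective averages over this noise:
\begin{equation}\label{eq:obj}
F(\theta):=\EE\,\ell(\theta_0,v_1,\dots,v_M;y),\qquad \theta=(\theta_0,\dots,\theta_M)\in\RR^d .
\end{equation}
The \emph{record gradient} is computed in the usual split form. The server computes $\nabla_{\theta_0}\ell$ and replies to client $m$ with $\nabla_{v_m}\ell$. The client multiplies the reply by the transposed Jacobian of $h_m$.

We write $F_\sigma(\theta):=\EE F(\theta+\sigma\zeta)$ with $\zeta\sim\cN(0,I)$. The operator and Frobenius norms are $\|\cdot\|_\op$ and $\|\cdot\|_\Fr$, and $\rms X:=(\EE\|X\|^2)^{1/2}$.

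\subsection{Asynchronous client updates}

The $N=Kb$ records are divided into $K$ batches of size $b$. Each party goes through the batches in this order at its own pace. In its round $k$, party $m$ processes batch $k$ at a perturbed model $\hat\theta_m^k$. Let $g_m^k$ be the batch average of block $m$ of the record gradients at $\hat\theta^k$, each block being clipped to norm $G$. A client can compute $g_m^k$ only after the server's reply arrives, which may be several rounds later. Let $\mathcal A_m^k\subseteq\{0,\dots,k\}$ be the set of batches whose replies party $m$ applies in round $k$. Each reply is applied at most once. The update is
\begin{equation}\label{eq:update}
\theta_m^{k+1}=\rho\,\theta_m^k-\eta\sum_{j\in\mathcal A_m^k}\rho^{k-j}g_m^j+\nu\,\xi_m^k,\qquad \xi_m^k\sim\cN(0,I).
\end{equation}
Without delays, this is stochastic gradient descent with stepsize $\eta$, noise level $\nu>0$ and weight decay $\rho\in(0,1]$.

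\begin{algorithm}[t]
\caption{Private vertical asynchronous learning with balanced weight decay}\label{alg}
\begin{algorithmic}[1]
\State \textbf{initialize:} each party $m$ draws $\theta_m^0\sim\cN(0,s^2I)$
\State \textbf{Client $m$, in its round $k=0,\dots,K-1$:}
\State \quad set $\hat\theta_m^k=\theta_m^k+\sigma\zeta_m^k$ with fresh $\zeta_m^k\sim\cN(0,I)$
\State \quad upload $h_m(\hat\theta_m^k;x_{n,m})+cZ_{n,m}$ for each record $n$ of batch $k$
\State \quad wait for any missing replies to batches $j\le k-D$, then apply \eqref{eq:update}
\State \textbf{Server, for $k=0,\dots,K-1$, once all uploads of batch $k$ have arrived:}
\State \quad set $\hat\theta_0^k=\theta_0^k+\sigma\zeta_0^k$, send the replies, and apply \eqref{eq:update} with $\mathcal A_0^k=\{k\}$
\State \textbf{output:} $\hat\theta^J$, for an independent uniform index $J\in\{0,\dots,K-1\}$
\end{algorithmic}
\end{algorithm}

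We call the parameters of Algorithm \ref{alg} \emph{balanced} if
\begin{equation}\label{eq:balance}
\rho^2s^2+\nu^2=s^2\qquad\text{and}\qquad 10\sqrt K\,\nu\le\sigma\le s .
\end{equation}
The first condition says that decay and noise together preserve the law of the initialization. The second says that the perturbation dominates the total noise added to the updates. The scale $s$ is otherwise free. The decay is not part of the objective: our bounds concern the gradient of the loss alone.

\section{Convergence analysis}\label{sec:conv}

We use the following assumptions. All proofs are in the supplementary materials.

\begin{assumption}\label{as:grad}
The records are i.i.d. At every $\theta$, the record gradient has mean $\nabla F(\theta)$ and norm at most $G$.
\end{assumption}

\begin{assumption}\label{as:hs}
The objective is twice continuously differentiable, with $\|\nabla^2F\|_\op\le L$ and $\|\nabla^2F\|_\Fr\le H$ everywhere, and $\sup F-\inf F\le\Delta$.
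\end{assumption}

\begin{assumption}\label{as:delay}
The sets $\mathcal A_m^k$ are fixed in advance. By the end of its round $k$, each party has applied the replies to all batches $j\le k-D$.
\end{assumption}

The convergence proofs use the range only through $\EE F(\hat\theta^0)-\inf F\le\Delta$. Thus an unbounded loss is allowed if its gap at the random initialization is bounded. Section \ref{sec:perturb} shows how random neurons enforce the smoothness bounds.

\subsection{Convergence under bounded delay}

The first theorem applies to any unbiased estimator of the gradient of $F_\sigma$.

\begin{theorem}\label{thm:master}
Let Assumptions \ref{as:hs} and \ref{as:delay} hold. Run \eqref{eq:update} from $\theta^0\sim\cN(0,s^2I)$, with balanced parameters and $\eta\le1/(10L(D+1))$. Suppose that $g^k$ has conditional mean $\nabla F_\sigma(\theta^k)$ given rounds $0,\dots,k-1$, that $\EE\|g^k-\nabla F_\sigma(\theta^k)\|^2\le V$, and that $\xi^k$ is independent of those rounds and of $g^k$. Then
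\begin{equation}\label{eq:master}
\frac1K\sum_{k=0}^{K-1}\EE\|\nabla F_\sigma(\theta^k)\|^2\le\frac{2\Delta}{\eta K}+V+3K\nu^2H^2 .
\end{equation}
Moreover, $\EE\|\nabla F(\hat\theta^k)\|^2\le\EE\|\nabla F_\sigma(\theta^k)\|^2+\sigma^2H^2$ for every $k$.
\end{theorem}

The standard analysis charges about $\frac12\nu^2\operatorname{tr}\nabla^2F$ for the noise of each round. This can be as large as $\frac12\nu^2H\sqrt d$, and it does occur at individual points. If the iterate had the law $\cN(0,s^2I)$, however, the decay would cancel the charge exactly on average. The iterate does not have that law, but its relative entropy from it is controlled by the gradient steps taken so far. We show that decay and noise together then affect the loss like a displacement of one tenth of a gradient step.

Next we set the noise to the level that privacy will require.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:grad}--\ref{as:delay} hold, and let $\mu>0$ and $0<\alpha\le\min\{G,\sqrt{L\Delta}\}$. There is a choice of $\eta$, $K$, $b$ and balanced parameters, with $\nu=2\eta G/(b\mu)$, for which Algorithm \ref{alg} satisfies $\EE\|\nabla F(\hat\theta^J)\|^2\le\alpha^2$ and uses
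\begin{equation}\label{eq:rate}
N=\mathcal O\left(\frac{(D+1)L\Delta G^2}{\alpha^4}+\frac{\sqrt{(D+1)L\Delta}\;\Delta GH}{\mu\alpha^4}\right)
\end{equation}
records. The implied constant is absolute.
\end{theorem}

For $D=0$, the first term is the usual sample complexity of nonprivate stochastic gradient descent. The second term is the cost of privacy, and it has the same order in $\alpha$.

\subsection{Failure without balanced decay}

The first condition in \eqref{eq:balance} cannot be dropped.

\begin{proposition}\label{prop:balance}
Fix $K\ge1$, $\eta,\nu>0$, $s,\sigma\ge0$ and $\rho\in(0,1]$ with $\rho^2s^2+\nu^2\ne s^2$. For all large $d$ there is an $F$ with $\|\nabla F\|\le2$ that satisfies Assumption \ref{as:hs} with $\Delta=L=H=2$ and has the following property. With $D=0$ and exact gradients $g^k=\nabla F(\hat\theta^k)$, the iteration has $\EE\|\nabla F(\hat\theta^k)\|^2\ge\frac12$ for every $k<K$.
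\end{proposition}

This includes ordinary noisy gradient descent, where $\rho=1$ and $\sigma=0$.

\section{Perturbed local embedding: Hilbert--Schmidt smoothness and differential privacy}\label{sec:perturb}

We now verify the smoothness assumption for networks with random neurons, and then prove privacy.

\subsection{Local perturbation}

A \emph{perturbed network} has weight matrices $w_1,w_2,\dots$, finitely many, each used once. Its $l$-th preactivation is
\begin{equation}\label{eq:neuron}
z_l=w_lu_l+c_1Z_l',\qquad \|u_l\|\le B ,
\end{equation}
where the $Z_l'$ are independent standard Gaussian vectors. The input $u_l$ is any measurable function of the record, of independent randomness, and of $z_1,\dots,z_{l-1}$. A constant coordinate of $u_l$ provides the bias. The output is any measurable function of the record, the randomness and all preactivations, with values in a Euclidean unit ball. The parameter $\theta$ lists the entries of the matrices.

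This is the construction of \cite{vafl} with Gaussian neurons in every layer and bounded layer inputs. Normalization layers enforce the bound $B$. Skip connections and discontinuous activations are allowed, and the weights are unrestricted.

\subsection{Enforcing smoothness}

For a vector-valued map, $\|\cdot\|_\Fr^2$ denotes the sum of squares of all partial derivatives of the given order.

\begin{theorem}\label{thm:smooth}
\begin{enumerate}
\item[(a)] The expected output $Q(\theta)$ of a perturbed network is infinitely differentiable, with
\[
\|\nabla Q\|_\Fr\le B/c_1,\qquad \|\nabla^2Q\|_\Fr\le\sqrt2\,B^2/c_1^2 .
\]
\item[(b)] If the output is a loss in $[0,1]$, then $Q=\Phi_\sigma$ for $\sigma=c_1/(\sqrt2B)$ and a function $\Phi$ that satisfies Assumption \ref{as:hs} with $\Delta=1$ and $L=H=2\sqrt2B^2/c_1^2$.
\item[(c)] Let each $h_m(\cdot\,;x_m)$ be the expected output of a perturbed network. Let $\ell$ take values in $[0,\Delta]$ and be twice continuously differentiable in $(\theta_0,v_1,\dots,v_M)$, with $\|\nabla\ell\|\le G_0$ and $\|\nabla^2\ell\|_\Fr\le H_0$. Put $\beta=\max\{1,B/c_1\}$. Then for i.i.d.\ records, Assumptions \ref{as:grad} and \ref{as:hs} hold with
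\[
G=\beta G_0,\qquad L=H=\beta^2(H_0+\sqrt2\,G_0).
\]
\end{enumerate}
\end{theorem}

By (b), Theorem \ref{thm:master} applies directly to noisy gradient descent on the expected loss of a perturbed network. The random neurons already play the role of the perturbation $\sigma$. In (c), each client averages over its hidden neurons before adding the upload noise. We treat this average as exact, since it involves only local computation and we count records.

No dimension-free bound holds for the trace. Take one layer with $n$ biases $w$ and the loss $\mathbf 1\{\|w+c_1Z'\|^2\le nc_1^2\}$. At $w=0$ the Hessian has trace $-\EE|\chi_n^2-n|/(2c_1^2)$, which has magnitude of order $\sqrt n/c_1^2$. Results based on the trace therefore do not give a dimension-free rate for perturbed networks.

\subsection{Enforcing differential privacy}

We use the following form of Gaussian differential privacy (GDP). By Blackwell's theorem it is equivalent to the definition by trade-off functions \cite{dong}.

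\begin{definition}
A mechanism is $\mu$-GDP if, for any two datasets that differ in one record, a single randomized map sends $\cN(0,1)$ and $\cN(\mu,1)$ to the two output distributions.
\end{definition}

\begin{theorem}\label{thm:privacy}
Run Algorithm \ref{alg} with $\nu=2\eta G/(b\mu)$. All uploads and all iterates of client $m$ are jointly $\sqrt{\mu^2+4/c^2}$-GDP with respect to its features. This holds even if the server and the other clients collude and choose the replies and their arrival rounds adaptively.
\end{theorem}

The privacy level does not grow with $K$. Combining Theorems \ref{thm:rate}, \ref{thm:smooth}(c) and \ref{thm:privacy} answers our first question.

\begin{corollary}
In the setting of Theorem \ref{thm:smooth}(c) and under Assumption \ref{as:delay}, Algorithm \ref{alg} is $\sqrt{\mu^2+4/c^2}$-GDP for each client and attains
\[
\EE\|\nabla F(\hat\theta^J)\|^2=\mathcal O\Big(\sqrt{(D+1)(1+1/\mu)/N}\Big).
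\]
The constant depends only on $B/c_1$, $G_0$, $H_0$ and $\Delta$. It does not depend on the widths, depths, activations or input dimensions of the local networks.
\end{corollary}

\section{Minimax optimality and remarks}

We now allow any algorithm that sees the whole dataset and releases a model. Every vertical protocol that releases its model is of this kind, so the lower bound applies to all of them.

Let $f(\theta;z)$ be a loss on $\RR^d$ with $\|\nabla f(\theta;z)\|\le G$ for every record $z$. For a dataset $S$ of $N$ records, put $F_S=\frac1N\sum_{z\in S}f(\cdot\,;z)$. Call $S$ \emph{$p$-admissible} if $F_S$ is twice continuously differentiable, $\sup F_S-\inf F_S\le\Delta$, and the eigenvalues of $\nabla^2F_S$ have $\ell_p$-norm at most $H$ everywhere. Privacy is required on all datasets.

\begin{theorem}\label{thm:minimax}
Let $2\le p<\infty$, $0<\mu\le1$ and $0<\alpha\le\min\{G/8,\sqrt{\Delta H}/32\}$. Put
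\[
N_\star:=d^{1/2-1/p}\,\frac{\Delta GH}{\mu\alpha^3}.
\]
\begin{enumerate}
\item[(a)] If $N\ge202N_\star$, then the full-batch version of \eqref{eq:update}, with balanced parameters and $\lceil40\Delta H/\alpha^2\rceil$ rounds, is $\mu$-GDP. It has $\EE\|\nabla F_S(\hat\theta^J)\|^2\le\alpha^2$ on every $p$-admissible $S$.
\item[(b)] If $d\ge(\Delta H/\alpha^2)^p$ and $N<N_\star/5000$, there is a loss $f$ such that every $\mu$-GDP algorithm has $\EE\|\nabla F_S(\hat\theta)\|^2>\alpha^2$ on some $p$-admissible $S$. The same holds for the population objective and i.i.d.\ records.
\end{enumerate}
\end{theorem}

Schatten norms decrease with $p$. Hence, over $p\in[1,\infty]$, a sample size independent of $d$ suffices \emph{if and only if} $p\le2$. At the threshold, the minimax gradient norm is of order $(\Delta GH/N\mu)^{1/3}$. As an example, Hessian eigenvalues decaying like $i^{-a}$ give a bounded trace norm only for $a>1$, while our bound is dimension-free for all $a>1/2$.

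The hard objective depends on $\theta$ through one statistic with hidden phases. Its slope is of order $\alpha$ at all points where the statistic is typical. Making the statistic atypical requires more information about the phases than privacy permits.

\medskip\noindent{\bf Scope of the results.}
As in \cite{vafl,dpzero}, Assumption \ref{as:hs} and admissibility constrain the average loss. We do not claim that the exponent of $\alpha$ is optimal when every record is smooth, or within the subclass of perturbed networks. The full-batch method reuses records, so in a vertical deployment it needs a trusted server. The single-pass method needs none, but its privacy term exceeds $N_\star$ at $p=2$ by the factor $\sqrt{(D+1)L\Delta}/\alpha$. Unlike VAFL, Algorithm \ref{alg} requires a common order of batches. Like VAFL, it does not protect the labels.

\medskip\noindent{\bf Open questions.}
We have not determined the exact rate for $1<p<2$, or for $d<(\Delta H/\alpha^2)^p$. Our lower bound also leaves open whether clients that never release their models can go beyond $p=2$.

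\clearpage
\appendix
\begin{center}{\Large\bf Supplementary materials}\end{center}

\section{Supporting lemmas}

We use two standard inequalities. The Gaussian Poincar\'e inequality, applied to each coordinate of $\nabla F$, gives
\begin{equation}\label{eq:poincare}
\EE\|\nabla F(\theta+\sigma\zeta)-\nabla F_\sigma(\theta)\|^2\le\sigma^2H^2\qquad\text{for every }\theta .
\end{equation}
Talagrand's inequality \cite{talagrand} states that if $\KL(W\,\|\,\cN(0,I))\le\kappa^2/2$, then $W$ can be coupled with a standard Gaussian $W'$ so that $\rms{W-W'}\le\kappa$. Consequently, for every fixed matrix $A$,
\begin{equation}\label{eq:transport}
\|\EE W\|\le\kappa,\qquad \rms{AW}\le\|A\|_\Fr+\kappa\|A\|_\op .
\end{equation}

The first lemma bounds how far gradient steps move the law of the iterate. Write $\pi_s=\cN(0,s^2I)$.

\begin{lemma}\label{lem:entropy}
Let $\rho^2s^2+\nu^2=s^2$ and $\theta^+=\rho\theta-\eta g+\nu\xi$, where $\xi\sim\cN(0,I)$ is independent of $(\theta,g)$. Then
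\[
\KL(\theta^+\|\pi_s)\le\KL(\theta\|\pi_s)+\frac{\eta^2}{2\nu^2}\EE\|g\|^2 .
\]
\end{lemma}

\begin{proof}
Compare $(\theta,g,\theta^+)$ with a reference triple. Its first entry has law $\pi_s$. Its second entry is drawn from the conditional law of $g$ given $\theta$. Its third entry is $\rho$ times the first plus $\nu\xi$, and so has law $\pi_s$. By the chain rule, the relative entropy between the triples equals the right-hand side. Passing to the third entries cannot increase it.
\end{proof}

The second lemma is the main step. It compares the perturbed model before and after one round of decay and noise.

\begin{lemma}\label{lem:rotation}
Let Assumption \ref{as:hs} and \eqref{eq:balance} hold. Let $\theta$ be random with $\KL(\theta\|\pi_s)\le\kappa^2/2$, and let $\xi\sim\cN(0,I)$ be independent of it. Put
\[
Y=\theta+\sigma\xi,\qquad Y^+=\rho\theta+\sqrt{\sigma^2+\nu^2}\,\xi,\qquad \delta=\nu^2/\sigma,\qquad e=\delta(H+L\kappa).
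\]
Then
\begin{align}
\rms{\nabla F(Y^+)-\nabla F(Y)}&\le e,\label{eq:rot1}\\
|\EE F(Y^+)-\EE F(Y)|&\le\delta\kappa\big(\rms{\nabla F_\sigma(\theta)}+\sigma H+e\big).\label{eq:rot2}
\end{align}
\end{lemma}

\begin{proof}
Let $r^2=s^2+\sigma^2$ and $X=\theta/s$. For $t\in[0,\pi/2]$ define
\[
Y_t=r(X\cos t+\xi\sin t),\qquad W_t=-X\sin t+\xi\cos t .
\]
Then $dY_t/dt=rW_t$. Choose $t_0<t_1$ with $r\sin t_0=\sigma$ and $r\sin t_1=\sqrt{\sigma^2+\nu^2}$. By \eqref{eq:balance}, $r\cos t_0=s$ and $r\cos t_1=\rho s$. Thus $Y_{t_0}=Y$ and $Y_{t_1}=Y^+$. Also $\cos^2t_1=(s^2-\nu^2)/(s^2+\sigma^2)\ge1/4$, so
\begin{equation}\label{eq:arc}
r(t_1-t_0)\le\frac{r(\sin t_1-\sin t_0)}{\cos t_1}\le2\big(\sqrt{\sigma^2+\nu^2}-\sigma\big)\le\delta .
\end{equation}

The pair $(Y_t/r,W_t)$ is a rotation of $(X,\xi)$. Its relative entropy from the standard Gaussian on $\RR^{2d}$ is therefore at most $\kappa^2/2$. Let $\kappa_t(Y_t)^2/2$ be the relative entropy of the conditional law of $W_t$ given $Y_t$ from $\cN(0,I)$. The chain rule gives $\EE\kappa_t(Y_t)^2\le\kappa^2$. Apply \eqref{eq:transport} conditionally on $Y_t$, with $A=\nabla^2F(Y_t)$, and then average. This gives
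\begin{equation}\label{eq:velocity}
\rms{\EE[W_t\mid Y_t]}\le\kappa,\qquad \rms{\nabla^2F(Y_t)W_t}\le H+L\kappa .
\end{equation}

We have $\frac d{dt}\nabla F(Y_t)=r\nabla^2F(Y_t)W_t$. By \eqref{eq:arc} and \eqref{eq:velocity}, $\rms{\nabla F(Y_t)-\nabla F(Y)}\le e$ for all $t\in[t_0,t_1]$. This proves \eqref{eq:rot1}. Together with \eqref{eq:poincare}, it also gives $\rms{\nabla F(Y_t)}\le\rms{\nabla F_\sigma(\theta)}+\sigma H+e$. Finally,
\[
\EE F(Y^+)-\EE F(Y)=r\int_{t_0}^{t_1}\EE\big\langle\nabla F(Y_t),\,\EE[W_t\mid Y_t]\big\rangle\,dt .
\]
Cauchy--Schwarz, \eqref{eq:arc} and \eqref{eq:velocity} give \eqref{eq:rot2}.
\end{proof}

\section{Convergence under bounded delay}

\subsection{Proof of Theorem \ref{thm:master}}

The last claim follows from \eqref{eq:poincare}. To prove \eqref{eq:master}, put
\[
u_k=\rms{\nabla F_\sigma(\theta^k)},\qquad U^2=\frac1K\sum_{k<K}u_k^2,\qquad \gamma^2=U^2+V,\qquad x=\sqrt K\,\nu H .
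\]
These are finite because $\nabla F_\sigma$ is $L$-Lipschitz. The hypotheses on $g^k$ give $\frac1K\sum_k\EE\|g^k\|^2\le\gamma^2$.

\medskip\noindent\emph{Step 1: virtual iterates.}
Define $\tilde\theta^0=\theta^0$ and $\tilde\theta^{k+1}=\rho\tilde\theta^k-\eta g^k+\nu\xi^k$. Unrolling both recursions shows that
\[
\theta_m^k-\tilde\theta_m^k=\eta\sum_j\rho^{k-1-j}g_m^j ,
\]
where $j$ runs over the batches $j<k$ that party $m$ has not applied before round $k$. These lie in $\{k-D,\dots,k-1\}$. With $q_k=\rms{\theta^k-\tilde\theta^k}$, Cauchy--Schwarz gives
\begin{equation}\label{eq:q}
\frac1K\sum_{k<K}q_k^2\le\eta^2D^2\gamma^2 .
\end{equation}

\medskip\noindent\emph{Step 2: entropy.}
Since $\tilde\theta^0\sim\pi_s$, Lemma \ref{lem:entropy} gives $\KL(\tilde\theta^k\|\pi_s)\le\kappa^2/2$ for all $k\le K$, where $\kappa=\eta\sqrt K\gamma/\nu$. For this $\kappa$, the quantities of Lemma \ref{lem:rotation} satisfy
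\begin{equation}\label{eq:small}
\frac{\delta\kappa}\eta=\frac{\sqrt K\nu}\sigma\,\gamma\le\frac\gamma{10},\qquad
\frac{\delta\kappa}\eta\,\sigma H=\gamma x,\qquad
e\le\frac x{10}+\frac\gamma{100}.
\end{equation}
The last bound uses $\nu/\sigma\le1/10$ and $\eta L\le1/10$.

\medskip\noindent\emph{Step 3: descent.}
Apply Lemma \ref{lem:rotation} to $\theta=\tilde\theta^k$, with $\xi$ independent of the whole run. Then $\EE F(Y)=\EE F_\sigma(\tilde\theta^k)$. Since $\xi^k$ is independent of $(\tilde\theta^k,g^k)$,
\[
\EE F_\sigma(\tilde\theta^{k+1})=\EE F(Y^+-\eta g^k)\le\EE F(Y^+)-\eta\,\EE\langle\nabla F(Y^+),g^k\rangle+\frac{L\eta^2}2\EE\|g^k\|^2 .
\]
By \eqref{eq:rot2},
\[
\EE F(Y^+)\le\EE F_\sigma(\tilde\theta^k)+\delta\kappa\,(u_k+Lq_k+\sigma H+e).
\]
By \eqref{eq:rot1} and the unbiasedness of $g^k$,
\begin{align*}
\EE\langle\nabla F(Y^+),g^k\rangle&\ge\EE\langle\nabla F_\sigma(\tilde\theta^k),\nabla F_\sigma(\theta^k)\rangle-e\rms{g^k}\\
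&\ge u_k^2-Lq_ku_k-e\rms{g^k}.
\end{align*}

\medskip\noindent\emph{Step 4: summation.}
Sum over $k$ and divide by $\eta K$. The values of $F_\sigma$ telescope and contribute at most $\Delta$. Using Cauchy--Schwarz, \eqref{eq:q} and $U\le\gamma$, we get
\[
U^2\le\frac\Delta{\eta K}+\frac{\delta\kappa}\eta\big(\gamma+\eta LD\gamma+\sigma H+e\big)+e\gamma+\eta L\big(D+\tfrac12\big)\gamma^2 .
\]
Now insert \eqref{eq:small} and $\eta L(D+1)\le1/10$:
\[
U^2\le\frac\Delta{\eta K}+0.221\gamma^2+1.11\gamma x\le\frac\Delta{\eta K}+\frac{\gamma^2}2+\frac{3x^2}2 .
\]
Substituting $\gamma^2=U^2+V$ and rearranging gives \eqref{eq:master}. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Choose
\[
\eta=\frac1{10L(D+1)},\qquad K=\Big\lceil\frac{60L(D+1)\Delta}{\alpha^2}\Big\rceil,\qquad
b=\Big\lceil\max\Big\{\frac{3G^2}{\alpha^2},\ \frac{39GH}{\mu\alpha^2}\sqrt{\frac\Delta{L(D+1)}}\Big\}\Big\rceil .
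\]
Take $\nu=2\eta G/(b\mu)$, $\sigma=10\sqrt K\nu$, any $s\ge\sigma$, and $\rho=\sqrt{1-\nu^2/s^2}$.

Clipping is inactive under Assumption \ref{as:grad}. Given the past and $\hat\theta^k$, the vector $g^k$ has mean $\nabla F(\hat\theta^k)$ and variance at most $G^2/b$. By \eqref{eq:poincare}, Theorem \ref{thm:master} applies with $V=G^2/b+\sigma^2H^2$. Its two claims give
\begin{equation}\label{eq:three}
\EE\|\nabla F(\hat\theta^J)\|^2\le\frac{2\Delta}{\eta K}+\frac{G^2}b+203K\nu^2H^2 .
\end{equation}
The first two terms are at most $\alpha^2/3$ each. Since $\alpha^2\le L\Delta$, we have $K\le61L(D+1)\Delta/\alpha^2$. Hence
\[
K\nu^2H^2\le\frac{2.44\,\Delta G^2H^2}{L(D+1)\alpha^2b^2\mu^2}\le\frac{2.44}{39^2}\,\alpha^2 ,
\]
and the third term is also at most $\alpha^2/3$. The product $N=Kb$ satisfies \eqref{eq:rate}. \qed

\subsection{Proof of Proposition \ref{prop:balance}}

When $F=0$, we have $\hat\theta^k\sim\cN(0,t_kI)$, where $t_k=\sigma^2+s_k^2$, $s_0=s$ and $s_{k+1}^2=\rho^2s_k^2+\nu^2$. Since $s_{k+1}^2-s_k^2=\rho^{2k}(s_1^2-s_0^2)\neq0$, the sequence $t_k$ is strictly monotone. Choose smooth functions $\chi_k:\RR\to[0,1]$ with disjoint compact supports and $\chi_k=1$ near $t_k$. For $\theta=(u,w)\in\RR^K\times\RR^n$, put
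\[
F(u,w)=\sum_{k<K}\chi_k(\|w\|^2/n)\sin u_k .
\]
On the supports, $\|w\|^2/n$ has gradient norm $\mathcal O(n^{-1/2})$, and its Hessian has Frobenius norm $2n^{-1/2}$. Thus, uniformly in $\theta$ as $n\to\infty$,
\[
|F|\le1,\qquad \|\nabla_wF\|=o(1),\qquad \|\nabla F\|\le1+o(1),\qquad \|\nabla^2F\|_\Fr\le1+o(1).
\]

Couple the run on $F$ with the run on $0$ by using the same noise. Their $w$-parts stay within distance $o(1)$. By the law of large numbers, with probability tending to one, $\chi_k=1$ at $\hat\theta^k$ for all $k<K$. On this event, coordinate $u_k$ receives no gradient before round $k$. It then equals its counterpart $\bar u_k\sim\cN(0,t_k)$ in the other run, and $\partial_{u_k}F(\hat\theta^k)=\cos\bar u_k$. Since $\EE\cos^2\bar u_k=(1+e^{-2t_k})/2>1/2$, the claim holds for large $n$. \qed

\section{Proof of Theorem \ref{thm:smooth}}

Let $q$ be measurable with values in a unit ball, and let $Q(\theta)=\EE q(\theta+t\xi)$ for some $t>0$. Then $Q$ is infinitely differentiable. Differentiating the Gaussian density gives
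\[
t\,\partial_iQ=\EE[q(\theta+t\xi)\,\xi_i],\qquad t^2\partial_{ij}Q=\EE[q(\theta+t\xi)(\xi_i\xi_j-\mathbf 1\{i=j\})].
\]
The variables $\xi_i$, $\xi_i\xi_j$ for $i<j$, and $(\xi_i^2-1)/\sqrt2$ are orthonormal. Apply Bessel's inequality to each output coordinate and sum:
\begin{equation}\label{eq:bessel}
t^2\|\nabla Q\|_\Fr^2+\frac{t^4}2\|\nabla^2Q\|_\Fr^2\le\EE\|q(\theta+t\xi)\|^2\le1 .
\end{equation}

\medskip\noindent(a)
Take $t=c_1/B$. Let $q(\theta)$ be the expected output of the network in which the neuron noise $c_1Z_l'$ is replaced by $(c_1^2-t^2\|u_l\|^2)^{1/2}Z_l'$. Now add $t\,\Xi_l$ to each $w_l$, where the $\Xi_l$ are independent standard Gaussian matrices. Each matrix is used once, so $\Xi_l$ is independent of $u_l$ and of the earlier layers. Given these, the total noise in $z_l$ is
\[
t\,\Xi_lu_l+(c_1^2-t^2\|u_l\|^2)^{1/2}Z_l'\sim\cN(0,c_1^2I).
\]
By induction over $l$, the preactivations have the same joint law as in \eqref{eq:neuron}. Hence $Q(\theta)=\EE q(\theta+t\xi)$, and \eqref{eq:bessel} gives the claim.

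\medskip\noindent(b)
We have $t^2=2\sigma^2$. Put $\Phi(\theta)=\EE q(\theta+\sigma\xi)$. Then $Q=\Phi_\sigma$ and $0\le\Phi\le1$. By \eqref{eq:bessel}, $\|\nabla^2\Phi\|_\Fr\le\sqrt2/\sigma^2=2\sqrt2B^2/c_1^2$.

\medskip\noindent(c)
Fix a record and the upload noise. The Jacobian $T$ of $\theta\mapsto(\theta_0,v_1,\dots,v_M)$ is block diagonal, and $\|T\|_\op\le\beta$ by (a). The record gradient $T^\top\nabla\ell$ therefore has norm at most $\beta G_0$.

The Hessian in $\theta$ is $T^\top\nabla^2\ell\,T$ plus a block diagonal matrix. The first part has Frobenius norm at most $\beta^2H_0$. Block $m$ of the second part is $\sum_i(\nabla_{v_m}\ell)_i\nabla^2(h_m)_i$. By Cauchy--Schwarz and (a), its Frobenius norm is at most $\sqrt2\beta^2\|\nabla_{v_m}\ell\|$. So the second part has Frobenius norm at most $\sqrt2\beta^2G_0$. These uniform bounds justify differentiating \eqref{eq:obj} under the expectation, and they pass to $F$. \qed

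\section{Proof of Theorem \ref{thm:privacy}}

Give the adversary the client's initialization, its perturbations $\zeta_m^k$, and any internal randomness of $h_m$. None of these depends on the data. Fix two datasets that differ in the features of one record, which lies in batch $j$.

Given everything revealed earlier, each upload and each new iterate of the client is an isotropic Gaussian vector. Its mean is the same for both datasets, with two exceptions.
\begin{enumerate}
\item The upload of the changed record has noise level $c$, and its two means are at distance at most $2$.
\item The update that applies the reply to batch $j$ has noise level $\nu$. By clipping, its two means are at distance at most $2\eta G/b=\mu\nu$, whatever the reply is.
\end{enumerate}

Suppose two isotropic Gaussians with the same noise level have means at most $a$ noise levels apart. Then a single map produces them from $\cN(0,1)$ and $\cN(a,1)$: place the scaled sample on the line through the means and add independent noise to reach the right covariance. Each exception occurs at most once. The whole interaction can thus be simulated from one sample of either $\cN(0,I_2)$ or $\cN((2/c,\mu),I_2)$, without knowing which. After a rotation, this pair is $\cN(0,1)$ versus $\cN(\sqrt{\mu^2+4/c^2},1)$, together with an independent coordinate. \qed

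\section{Proof of Theorem \ref{thm:minimax}}

We use three facts from \cite{dong}. The adaptive composition of $K$ mechanisms that are $\mu_0$-GDP is $\sqrt K\mu_0$-GDP. A $\mu$-GDP mechanism is $n\mu$-GDP for changes of $n$ records. By data processing, the two output laws then have relative entropy at most $n^2\mu^2/2$.

\subsection{Upper bound}

On a $p$-admissible dataset, $\|\nabla^2F_S\|_\op\le H$. By H\"older's inequality, $\|\nabla^2F_S\|_\Fr\le H':=d^{1/2-1/p}H$. Take $D=0$, $g^k=\nabla F_S(\hat\theta^k)$, and
\[
\eta=\frac1{10H},\qquad K=\Big\lceil\frac{40\Delta H}{\alpha^2}\Big\rceil,\qquad \nu=\frac{2\eta G\sqrt K}{N\mu},\qquad s=\sigma=10\sqrt K\nu ,
\]
with $\rho$ given by \eqref{eq:balance}. Changing one record moves $\eta g^k$ by at most $2\eta G/N$. Each round is therefore $\mu/\sqrt K$-GDP, even if $\zeta^k$ is revealed, and the whole run is $\mu$-GDP.

By \eqref{eq:poincare}, Theorem \ref{thm:master} applies with $V=\sigma^2H'^2$. Since $4\Delta/\alpha^2\le\eta K\le5\Delta/\alpha^2$,
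\[
\EE\|\nabla F_S(\hat\theta^J)\|^2\le\frac{2\Delta}{\eta K}+203K\nu^2H'^2\le\frac{\alpha^2}2+20300\,\frac{\Delta^2G^2H'^2}{\alpha^4N^2\mu^2}.
\]
This is at most $\alpha^2$ when $N\ge202N_\star$. \qed

\subsection{Lower bound}

\emph{Step 1: the objectives.}
Put
\[
a=8\alpha,\qquad R=\frac\Delta{2a},\qquad \omega=\frac{Hd^{1/2-1/p}}{2a},\qquad
\Lambda=\omega R=\frac{\Delta Hd^{1/2-1/p}}{256\,\alpha^2}.
\]
The hypotheses give $a\le G$ and $4\le\Lambda\le\sqrt d/256$. For phases $\phi\in[0,2\pi)^d$, define
\[
z_\phi(\theta)=\frac1{\omega\sqrt d}\sum_{i=1}^d\cos(\omega\theta_i-\phi_i),\qquad
\Psi_\phi(\theta)=aR\sin\frac{z_\phi(\theta)}R .
\]
Then $\|\nabla z_\phi\|^2=\frac1d\sum_i\sin^2(\omega\theta_i-\phi_i)\le1$. The Hessian of $z_\phi$ is diagonal, with Schatten $p$-norm at most $\omega d^{1/p-1/2}=H/(2a)$. Hence $\Psi_\phi$ has range at most $2aR=\Delta$ and gradient norm at most $a$. Its Hessian is
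\[
-\frac aR\sin\frac{z_\phi}R\,\nabla z_\phi\nabla z_\phi^\top+a\cos\frac{z_\phi}R\,\nabla^2z_\phi ,
\]
which has Schatten $p$-norm at most $2a^2/\Delta+H/2\le H$.

\medskip\noindent\emph{Step 2: a point chosen without the phases is rarely stationary.}
If $|z_\phi(\theta)|\le R$ and $\|\nabla z_\phi(\theta)\|\ge1/2$, then $\|\nabla\Psi_\phi(\theta)\|\ge a\cos(1)/2>2\alpha$. Fix $\theta$ and draw $\phi$ uniformly. The cosines are independent and centered, and the squared sines have mean $1/2$. Hoeffding's inequality gives
\begin{equation}\label{eq:rare}
\Pr\big[\|\nabla\Psi_\phi(\theta)\|<2\alpha\big]\le2e^{-\Lambda^2/2}+e^{-d/8}\le3e^{-\Lambda^2/2}.
\end{equation}

\medskip\noindent\emph{Step 3: the datasets.}
A record is either a phase vector or a blank symbol $\bot$. Let $n=\lceil Na/G\rceil\le N$, and put
\[
f(\theta;\phi)=\frac Nn\Psi_\phi(\theta),\qquad f(\theta;\bot)=0 .
\]
Every record gradient has norm at most $G$. Let $S_\phi$ consist of $n$ copies of $\phi$ and $N-n$ blanks. Then $F_{S_\phi}=\Psi_\phi$, so $S_\phi$ is $p$-admissible.

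\medskip\noindent\emph{Step 4: privacy.}
Consider a $\mu$-GDP algorithm with $\EE\|\nabla\Psi_\phi(\hat\theta)\|^2\le\alpha^2$ on every $S_\phi$. Let $P_\phi$ be its output law on $S_\phi$, and $P_\bot$ its output law on the all-blank dataset. Group privacy and $\mu\le1$ give
\begin{equation}\label{eq:group}
\KL(P_\phi\|P_\bot)\le\tfrac12n^2\mu^2\le\tfrac12\big(N\mu a/G+1\big)^2 .
\end{equation}
Draw $\phi$ uniformly and consider the event $\|\nabla\Psi_\phi(\hat\theta)\|<2\alpha$. If $\hat\theta\sim P_\phi$, it has probability $\pi_1\ge3/4$ by Markov's inequality. If $\hat\theta\sim P_\bot$, it has probability $\pi_0\le3e^{-\Lambda^2/2}$ by \eqref{eq:rare}. Data processing gives
\[
\EE_\phi\KL(P_\phi\|P_\bot)\ge\pi_1\log\frac1{\pi_0}-\log2\ge\frac34\Big(\frac{\Lambda^2}2-\log3\Big)-\log2\ge\frac{\Lambda^2}4 ,
\]
where the last step uses $\Lambda\ge4$. With \eqref{eq:group}, this yields $N\mu a/G\ge0.7\Lambda-1\ge0.45\Lambda$. Therefore
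\[
N\ge\frac{0.45}{2048}N_\star>\frac{N_\star}{5000}.
\]

\medskip\noindent\emph{Population objective.}
Let each record equal $\phi$ with probability $\lambda=a/G$ and $\bot$ otherwise, and put $f(\theta;\phi)=\Psi_\phi(\theta)/\lambda$. The population objective is $\Psi_\phi$. The number $n$ of nonblank records is binomial, with $\EE n^2\le(N\lambda+1)^2$. By convexity of relative entropy, the final bound in \eqref{eq:group} still holds. The rest of the proof is unchanged. \qed

\end{document}
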